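# Firing-rate, dose conservation and identifiability in periodically driven spiking models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integrate-and-fire models with a decreasing subthreshold field and an attracting equilibrium, driven by square pulses of fixed average (dose). We ask whether the firing-rate, known exactly as a function of the period, determines the field. If the duration of the pulses is fixed, the response at low frequencies determines every $C^1$ model, at every dose. If their amplitude is fixed, there is a transition at the critical dose. Below it, every model has an infinite-dimensional family of deformations, supported in an arbitrarily short voltage interval, which preserve the firing-rate at all frequencies. At and above it, we compare smooth models that differ only in a fixed compact interval strictly between reset and threshold. Among these, $C^\infty$-compact families with a common response are finite-dimensional, and the response identifies the model locally on an open dense set containing all analytic models.

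## 1 Introduction

In this work we study how much of an integrate-and-fire cell can be recovered by counting its spikes under pulsatile stimulation. Granados and Krupa [GK] described the firing-rate of such a cell when the period of the pulses varies and the dose is conserved. They considered two ways of conserving it: correcting the width of the pulses, or correcting their amplitude. They also found a critical dose, below which width-corrected pulses of high frequency produce no spikes.

The response has infinitely many steps, and one may expect their positions to encode the cell. We show that this depends on the correction and on the dose. Amplitude correction always identifies the cell. Width correction never does below the critical dose, and becomes locally rigid, in the sense of §2, exactly when that dose is reached.

The direct problem has been studied through firing maps [KHR] and stroboscopic maps [GKC, GK, GAK]. In the inverse direction, Schaus and Moehlis [SM] deduce properties of a phase response curve from locking to sinusoidal currents. Here the input is strong, the cell does not oscillate by itself, and the unknown function need not be analytic. We know of no earlier result relating identifiability to dose conservation.

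Several ideas are borrowed. The proof for amplitude correction ends with the classical uniqueness argument for Wiener–Hopf factorizations. The covering argument below the critical dose is in the spirit of the zero-dimension theorems for piecewise contractions [LN, GN]. Above that dose we read Fourier coefficients of a perturbation from orbits of rotation number $1/q$, as De Simoi, Kaloshin and Wei [DKW] do for nearly circular billiards. Our use of both ends of each step resembles Borg's two-spectra theorem [B], and the analytic averaging estimates are of Neishtadt's type [N].

The model and the results are presented in §2, and the proofs in §3. In §4 we apply them to the linear model.

## 2 The model, definitions and statement of results

We consider
$$\dot x=f(x)+I(t/T),\qquad x=\theta\longrightarrow x=0,\tag{2.1}$$
where $I$ is $1$-periodic, equal to $0$ on $(0,1-d]$ and to $A>0$ on $(1-d,1]$, with $0<d<1$. Thus pulses end at multiples of $T$.

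**Definition 2.1.** A *cell* is a threshold $\theta>0$ together with $f\in C^1[0,\theta]$ such that

- **H.1** $f(\bar x)=0$ for some $\bar x\in(0,\theta)$;
- **H.2** $f'<0$ on $[0,\theta]$.

The *dose* is $Q=Ad$ and the *critical dose* is $Q_c=-f(\theta)$. We always take $A>Q_c$, since otherwise there are no spikes. The *firing-number* $\eta$ is the asymptotic number of spikes per period, and the *firing-rate* is $r=\eta/T$.

As in [GK], $T$ is varied at fixed $Q$ in one of two ways. Under *width correction*, $A$ and $d$ are fixed. Under *amplitude correction*, the duration $\Delta=dT$ is fixed and $A=QT/\Delta$.

**Definition 2.2.** Fix $A$, $d$ and a compact interval $J\subset(0,\theta)$. We write $f\sim_J\tilde f$ if the two cells have threshold $\theta$, agree outside $J$, and have the same width-corrected firing-rate for every $T>0$.

We prove the following.

1. Under amplitude correction, for any given $Q,\Delta>0$, the values of $r(T)$ for large $T$ determine $\theta$ and $f$ among all cells. This is Proposition 3.1.
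2. Under width correction with $Q<Q_c$, every open subinterval of $(0,\theta)$ contains an interval $J$ for which the class of $f$ under $\sim_J$ is infinite-dimensional. This is Proposition 3.2.
3. Under width correction with $Q\ge Q_c$, for every $J$, each $C^\infty$-compact set of $\sim_J$-equivalent smooth cells is finite-dimensional. This is Proposition 3.3.
4. Among smooth cells with $Q\ge Q_c$, for every $J$, the relation $\sim_J$ reduces to equality near each analytic cell, and hence near each cell of an open dense set. This is Proposition 3.4.

## 3 Analysis of the frequency response

### 3.1 The stroboscopic map and its border collisions

Let
$$U(x)=\int_0^x\frac{dy}{f(y)+A},\qquad \delta=U(\theta).$$
In the variable $u=U(x)$ we have $\dot u=1$ during pulses and $\dot u=g(u)$ between them, where $g\circ U=f/(f+A)$. Note that $g'<0$ and $1>g(0)>0>g(\delta)$. With $\Phi^t$ the flow of $g$, put
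$$F_T(u)=\Phi^{(1-d)T}(u)+dT,\qquad u\in[0,\delta).$$
Define $F_T^-$ by the same formula on $(0,\delta]$, and extend both maps to commute with translation by $\delta$. Then $F_T$ is a lift of the stroboscopic map, each multiple of $\delta$ counting one spike. The map $F_T^-$ omits a spike occurring exactly at the end of a pulse.

Both maps are strictly increasing, with slope less than $1$ off $\delta\mathbb Z$. Also $F_T^-(u)\le F_T(u)<F_T^-(u')$ for $u<u'$. An increasing lift has a rotation number independent of the initial point [RT], so for either map $\eta=\lim_j F^j(u)/(j\delta)$.

The next lemma collects facts about the staircase in the form we need; compare [GK, §3] and [GAK].

**Lemma 3.1.** *Under width correction the following hold.*

*i) For integers $p\ge0$ and $q\ge1$,*
$$\eta\ge p/q\iff F_T^q(0)\ge p\delta,\qquad \eta\le p/q\iff (F_T^-)^q(0)\le p\delta.$$

*ii) The function $\eta(T)$ is continuous and non-decreasing. It takes each irreducible value $p/q>0$ on a compact interval $[T^R_{p/q},T^L_{p/q}]$. We have $F_T^q(0)=p\delta$ at $T^R_{p/q}$, and $(F_T^-)^q(0)=p\delta$ at $T^L_{p/q}$.*

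*iii) If $Q<Q_c$, then $\eta=0$ for small $T$. If $Q\ge Q_c$, then $F_T(u)$ and $F_T^-(u)$ exceed $u$ and increase with $T$, and $\eta>0$ for all $T>0$.*

*Proof.* i) Sufficiency follows by iteration. Conversely, let $\eta\ge p/q$. The periodic, upper semicontinuous function $F_T^q-\mathrm{id}$ attains a maximum, at least $p\delta$, at some $u$. One of $u,\dots,F_T^{q-1}(u)$, say $F_T^j(u)$, lies in $\delta\mathbb Z$, for otherwise the function would be strictly decreasing near $u$. Applying $F_T^j$ to $F_T^q(u)\ge u+p\delta$ gives the claim. The second equivalence is symmetric.

ii) The functions $F_T^q(0)$ and $(F_T^-)^q(0)$ are respectively upper and lower semicontinuous in $T$. Hence i) gives the continuity of $\eta$.

For monotonicity, measure time in units of $T$ and put $w=(\delta-U(x))/T$. During a pulse, $w$ decreases at unit speed and is reset from $0$ to $\delta/T$. Between pulses, $\dot w=-g(\delta-Tw)$. By the variational equations, the time-$(1-d)$ map $R_T$ of this equation satisfies
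$$0<\partial_wR_T<1,\qquad \partial_TR_T<0\qquad(0\le w\le\delta/T).\tag{3.1}$$
Compare the solutions starting at $x=0$ for two periods $T<T'$. Both phases preserve the following property: the second solution has spiked more often than the first, or equally often and its $w$ is not larger. Thus $\eta(T)\le\eta(T')$.

Since $\lfloor dT/\delta\rfloor\le\eta\le T/\delta$, each positive value is taken on a compact interval. At $T^R_{p/q}$ no $F_T^j(0)$ with $0<j<q$ lies in $\delta\mathbb Z$, by irreducibility. So $F_T^q(0)$ is continuous in $T$ there, and i) forces equality. The other endpoint is treated in the same way.

iii) We have $F_0=\mathrm{id}$ and $\partial_TF_T=(f+Q)/(f+A)$, evaluated at the state at the start of the pulse. The same holds for $F_T^-$. This derivative is positive if $Q\ge Q_c$. If $Q<Q_c$, it is negative for $F_T^-(\delta)$ and small $T$. Apply i) with $p=0$, $q=1$. ∎

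We call the endpoints in ii) *edges*, and the corresponding periodic orbits through $0$ *border orbits*.

### 3.2 Fixed pulse duration (amplitude correction)

**Proposition 3.1.** *Fix $Q,\Delta>0$. For any two different cells there are arbitrarily large $T$ at which their amplitude-corrected firing-numbers differ by at least $1$.*

*Proof.* Put
$$S_+(A)=\int_0^{\bar x}\frac{dx}{A+f(x)},\qquad S_-(A)=\int_{\bar x}^{\theta}\frac{dx}{A+f(x)},\qquad N=\frac{\Delta+S_+}{S_++S_-}.$$
A pulse that finds the cell at $x$ produces $\lfloor(\Delta+U(x))/\delta\rfloor$ spikes. It is preceded by a pause of length $T-\Delta$, so $|x-\bar x|\le Ce^{-cA}$ for some $c,C>0$. Since $U'/\delta$ is bounded as $A\to\infty$,
$$\lfloor N(A)-Ce^{-cA}\rfloor\le\eta\le\lfloor N(A)+Ce^{-cA}\rfloor.\tag{3.2}$$

The function $N$ is meromorphic at infinity, with $N\sim\Delta A/\theta$. Use tildes for the second cell and suppose $N\not\equiv\tilde N$. Exchanging the cells if necessary, $N-\tilde N\ge A^{-j}$ for some $j$ and all large $A$. There are arbitrarily large $A$ at which $(N+\tilde N)/2$ is an integer $n$. At these, (3.2) gives $\eta\ge n$ and $\tilde\eta\le n-1$.

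It remains to show that $N\equiv\tilde N$ forces the cells to coincide. As $N/(N-1)=(\Delta+S_+)/(\Delta-S_-)$, we then have, near infinity,
$$\frac{\Delta+S_+}{\Delta+\tilde S_+}=\frac{\Delta-S_-}{\Delta-\tilde S_-}.\tag{3.3}$$

The function $\Delta+S_+$ is holomorphic off $(-\infty,0]$, positive for $A>0$, and non-real for non-real $A$. Its principal logarithm is therefore holomorphic off $(-\infty,0]$. Likewise, $\operatorname{Log}(\Delta-S_-)$ is holomorphic off $[0,\infty)$. The two functions
$$\operatorname{Log}(\Delta\pm S_\pm)-\operatorname{Log}(\Delta\pm\tilde S_\pm)$$
vanish at infinity. By (3.3) they agree near infinity, and hence in both half-planes.

Together they define a holomorphic function $\Lambda$ on $\mathbb C\setminus\{0\}$ with bounded imaginary part. Liouville's theorem applied to $\exp(i\Lambda(e^\zeta))$ shows that $\Lambda$ is constant, so $\Lambda=0$. Thus $S_\pm=\tilde S_\pm$.

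Expanding $S_++S_-$ at infinity gives $\int_0^\theta f^j\,dx=\int_0^{\tilde\theta}\tilde f^j\,dx$ for all $j\ge0$. So $\theta=\tilde\theta$ and, by the Weierstrass theorem, $f$ and $\tilde f$ have the same distribution. Both are continuous and decreasing, so they are equal. ∎

### 3.3 Width correction below the critical dose

From now on $A$ and $d$ are fixed.

**Lemma 3.2.** *Let $T_*>0$. Let $K$ be the closure of the set of values taken by $x$ at the starts and ends of pulses, along all border orbits with $T\ge T_*$. Then $K$ has Lebesgue measure zero.*

*Proof.* First restrict to $T\in[T_*,T^*]$. The values of $w$ at the ends of pulses satisfy
$$w_{j+1}=R_T(w_j)-d+n_j\delta/T,$$
where $n_j$ is the number of spikes in the pulse. Call $(n_0,\dots,n_{m-1})$ the *word* of a segment of $m$ periods.

Consider two segments with the same word and periods $T\le T'$. By (3.1) and compactness, $e_j=w_j-w'_j$ satisfies
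$$e_{j+1}=\mu_je_j+c_j(T'-T),\qquad 0<\mu_j\le\mu<1,\quad 0<c\le c_j\le C.$$
Hence, with a larger $C$,
$$c(T'-T)-C\mu^m\le e_m\le C(T'-T)+C\mu^m.\tag{3.4}$$

We next count words. Let $u_j$ be the iterates of $0$ along a border orbit with $\eta=p/q$. Then $u_j-n\delta$ has the sign of $j\eta-n$, as one sees by iterating the comparison $q$ times. Every word thus consists of consecutive differences of $\lfloor\alpha+j\eta\rfloor$ or of $\lceil\alpha+j\eta\rceil$, with $(\alpha,\eta)$ in a bounded rectangle. The word is determined by the position of $(\alpha,\eta)$ relative to $O(m^2)$ lines. So there are $O(m^4)$ words.

Give each pulse-end point of a border orbit two labels. The first is the word of the preceding $m$ periods. The second is the word of $m$ periods of the same orbit ending at its collision with the threshold. In the second word we do not count the collision as a spike, so that $w_m=0$.

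Suppose two points have the same labels. Applied to the second word, (3.4) gives $|T-T'|=O(\mu^m)$. Applied to the first, it then shows that the points are $O(\mu^m)$ apart. The same follows for the states at the start of the next pulse.

This part of $K$ is therefore covered by $O(m^8)$ closed intervals of length $O(\mu^m)$, for every $m$. It has measure zero.

For $T\ge T^*$, all pulses start exponentially close (in $T^*$) to $\bar x$. Along one orbit, the values of $u$ at the ends of pulses are then exponentially close to each other modulo $\delta$, and one of them is $0$. So the rest of $K$ lies in a neighbourhood of $\{0,\bar x,\theta\}$ whose measure tends to zero as $T^*\to\infty$. ∎

**Proposition 3.2.** *Let $f$ be a cell with $Q<Q_c<A$. Every open subinterval of $(0,\theta)$ contains a nondegenerate compact interval $J\not\ni\bar x$ with the following property. If a cell $\tilde f$ equals $f$ outside $J$ and*
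$$\int_J\frac{dx}{\tilde f}=\int_J\frac{dx}{f},\qquad \int_J\frac{dx}{\tilde f+A}=\int_J\frac{dx}{f+A},\tag{3.5}$$
*then $\tilde f\sim_J f$. In particular, this holds for the cells with inverse function $\tilde f^{-1}=f^{-1}+\varphi$, where $\varphi$ is any sufficiently $C^1$-small smooth function supported in $f(J)$ such that*
$$\int\frac{\varphi(y)}{y^2}\,dy=\int\frac{\varphi(y)}{(y+A)^2}\,dy=0.\tag{3.6}$$

*Proof.* By Lemma 3.1 iii), all edges exceed some $T_*>0$. By Lemma 3.2 we can choose $J$ disjoint from $K\cup\{\bar x\}$.

The input never switches while a border orbit of $f$ is in $J$. By (3.5), both cells take the same time to cross $J$, during a pulse or during a pause. Each border orbit of $f$ thus gives a periodic orbit of $\tilde f$ with the same spike times. Hence $\tilde\eta=\eta$ at all edges of $f$.

By monotonicity, $\tilde\eta=p/q$ on every interval $[T^R_{p/q},T^L_{p/q}]$. Approximation by rationals then gives equality where $\eta$ is irrational or zero.

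Finally, the substitutions $y=f(x)$, $y=\tilde f(x)$ and an integration by parts turn (3.5) into (3.6). ∎

**Remark 3.1.** One can treat finitely many pairs $(A,d)$ with $Ad<Q_c<A$ at once, by avoiding all their sets $K$ and imposing (3.6) for each. For $Q\ge Q_c$, the same proof with $T_*=T^R_{1/q}$ gives deformations that are invisible for $T\ge T_*$. Any rigidity must therefore involve the limit $T\to0$.

### 3.4 Width correction at and above the critical dose

Let $\mathcal S$ be the set of $C^\infty$ cells with threshold $\theta$ and $Q_c\le Q$, with the $C^\infty$ topology. Fix any compact interval $J\subset(0,\theta)$.

**Proposition 3.3.** *For each compact $\mathcal K\subset\mathcal S$ there are constants $C_j$ such that*
$$\|\tilde f-f\|_{C^j}\le C_j\|\tilde f-f\|_{C^0}\qquad(j\ge1)$$
*whenever $f,\tilde f\in\mathcal K$ and $f\sim_J\tilde f$. Consequently, evaluation on some finite subset of $J$ is injective on each equivalence class in $\mathcal K$.*

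**Proposition 3.4.** *Every $f_*\in\mathcal S$ that is analytic on $[0,\theta]$ has a neighbourhood in $\mathcal S$ in which $f\sim_J\tilde f$ implies $f=\tilde f$. The cells having such a neighbourhood form an open dense subset of $\mathcal S$.*

Both results follow from one inequality, (3.16), which we obtain from three lemmas.

Throughout, $f\sim_J\tilde f$ belong to $\mathcal K$, and $h=\tilde f-f$. Tildes mark objects built from $\tilde f$. Fix a compact interval $J'$ containing $J$ in its interior, and points $x_1<x_2<\theta$ with $J'\subset(0,x_1)$.

We use an integer $k\ge k_0$, where $k_0\ge5$ is large. **The number $k_0$ and the constants $C$ depend only on $\mathcal K,J,A,d$.** Dependence on $k$ is carried by a number $\Gamma\ge k$. We take $T\le1/\Gamma$, so $T$ is small.

**Averaging.** Put $z=f+Q$, which is bounded away from zero on $[0,x_2]$. Let $a(x,\phi)=f(x)+I(\phi)$, and let $\langle\cdot\rangle$ be the mean in $\phi$. Define
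$$\rho_0=\frac1z,\qquad P_j=\int_0^\phi\partial_x(a\rho_j)\,d\phi',\qquad \rho_{j+1}=\frac{\langle aP_j\rangle}{z}-P_j .$$
Then $\langle a\rho_0\rangle=1$ and $\langle a\rho_j\rangle=0$ for $j\ge1$, so all these functions are $1$-periodic in $\phi$. So are
$$\rho=\sum_{j\le k}T^j\rho_j,\qquad \tau(x,\phi)=\int_0^x\rho(y,0)\,dy+T\int_0^\phi\Big(1-a\sum_{j<k}T^j\rho_j\Big)d\phi'.$$
Direct differentiation gives $\partial_x\tau=\rho$ and, along solutions of (2.1),
$$\frac{d}{dt}\tau(x(t),t/T)=1+T^ka\rho_k.\tag{3.7}$$

We require that on $[0,x_2]$, uniformly in $\phi$,
$$\|\rho_j\|_{C^2},\ \|\tilde\rho_j\|_{C^2}\le(\Gamma/2)^{j-2}\qquad(3\le j\le k).\tag{A.1}$$
Then, uniformly in $k$, we have $\rho=1/z+O(T)$ and
$$\tau=\sigma(x)+T\Big(\ell(x)+\phi-\int_0^\phi\frac az\,d\phi'\Big)+O(T^2),\tag{3.8}$$
where $\sigma(x)=\int_0^x dy/z(y)$ and $\ell(x)=\int_0^x\rho_1(y,0)\,dy$.

**Test periods.** These are the edges $T^R_{1/q}$ and $T^L_{1/q}$, $q\ge2$. They are common to both cells, and tend to zero by Lemma 3.1.

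At $T=T^R_{1/q}$, the solution starting from $x_T=0$ at time $0$ first reaches $\theta$ at time $qT$. At $T=T^L_{1/q}$, the solution starting from $x_T=U^{-1}(F_T^-(0))$ first reaches it at time $(q-1)T$. For small $T$, the point $x_T$ depends only on the field near $0$ and $\theta$, so it is the same for both cells.

Since $F_T^-(0)=T(Q-Q_c)/(A-Q_c)+O(T^2)$, we have
$$\gamma_T:=\tilde\tau(x_T,0)/T=\gamma+O(T),$$
where $\gamma=0$ in the first case and, in the second,
$$\gamma=\lambda:=\frac{(Q-Q_c)(A+f(0))}{(A-Q_c)(Q+f(0))}.$$
Note that $0<\lambda<1$ when $Q>Q_c$. For $n\in\mathbb Z$ define
$$H_n=\int_0^1\!\!\int_J h\,\rho\,\tilde\rho\;e^{2\pi in(\tilde\tau/T-\phi)}\,dx\,d\phi .$$

**Lemma 3.3.** *At every test period $T\le1/\Gamma$,*
$$\Big|\sum_{n\ne0}e^{-2\pi in\gamma_T}H_n\Big|\le C(\Gamma T)^k\|h\|_{C^1}.$$

*Proof.* Let $x(t)$ and $\tilde x(t)$ be the two solutions starting from $x_T$. They reach $\theta$ at the same time. Their values at the ends of pulses increase, and they move by $O(T)$ within one period.

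Let $t_1$ be the first time at which $\tilde x=x_1$. By (3.7), $t_1\le C$. Afterwards $\tilde x$ stays above $J$, so backward uniqueness gives $x(t_1)=x_1$. On $[0,t_1]$ both solutions lie in $[0,x_2]$, and $|x-\tilde x|\le C\|h\|_{C^0}$ by Gronwall's inequality.

The increments of $\tau$ along the two solutions are equal. Along $\tilde x$, the right side of (3.7) has the extra term $h\rho$. Therefore
$$\Big|\int_0^{t_1}(h\rho)(\tilde x(t),t/T)\,dt\Big|\le C(\Gamma T)^k\|h\|_{C^0}.$$

Define $G$ by $G(\tilde\tau(x,\phi),\phi)=h(x)\rho(x,\phi)$, extended by zero. Its derivative in the first variable is at most $C\|h\|_{C^1}$. Equation (3.7) for $\tilde f$ thus gives
$$\Big|\int_{\mathbb R}G(\gamma_TT+t,\,t/T)\,dt\Big|\le C(\Gamma T)^k\|h\|_{C^1};\tag{3.9}$$
the integrand vanishes outside $[0,t_1]$. Write $t=T(j+\phi)$ and apply Poisson summation in $j$. The integral becomes $\sum_{n\in\mathbb Z}e^{-2\pi in\gamma_T}H_n$.

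It remains to bound $H_0$. It is a polynomial in $T$, whose $j$-th coefficient is at most $C(j+1)(\Gamma/2)^j\|h\|_{C^0}$ in modulus. For a fixed pair of cells, $G$ is smooth in its first variable, uniformly in $\phi$ and $T$. Hence $\sum_{n\ne0}|H_n|=O(T^k)$.

By (3.9), $H_0=O(T^k)$ along a sequence tending to zero. Its coefficients of degree less than $k$ therefore vanish, and summing the others gives $|H_0|\le C(\Gamma T)^k\|h\|_{C^0}$. ∎

**The leading coefficient.** From now on we use the variable $s=\tilde\sigma(x)$. Write $\xi=2\pi/T$ and $\hat w(\xi)=\int we^{i\xi s}ds$. Then
$$H_n=\int_0^1\!\!\int h\,b\,e^{in(\xi s+\psi)}\,ds\,d\phi,\qquad b=\tilde z\rho\tilde\rho,\quad \psi=2\pi\Big(\frac{\tilde\tau-\tilde\sigma}{T}-\phi\Big).$$
The functions $b$ and $\psi$ are polynomials in $T$. By (A.1), they and their first $T$-derivatives are bounded by $C$ in $C^2$.

The function $\int_0^\phi\tilde a/\tilde z\,d\phi'$ is piecewise linear in $\phi$. Its values at $0,\,1-d,\,1$ are $0,\,\kappa,\,1$, where
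$$\kappa=(1-d)\tilde f/\tilde z<1-d.$$
Integrating over the two pieces gives, for $n\ge1$,
$$\int_0^1be^{in\psi}\Big|_{T=0}d\phi=\frac{c_*}{n}\sum_{l=0}^{n-1}e^{2\pi i(n\tilde\ell-l\kappa)},\qquad c_*=\frac1z\cdot\frac{1-e^{-2\pi i\kappa}}{2\pi i\kappa}\cdot\frac{1-d-\kappa}{1-\kappa}.\tag{3.10}$$

The function $c_*$ is smooth, and vanishes exactly where $\kappa$ is a negative integer. By H.2 we have $\kappa'<0$, so these zeros are simple. Cover $\mathcal K$ by finitely many compact sets and adjust $J'$ on each. We may then assume that, for all $\tilde f$ considered, $\kappa$ takes the same negative integer values on $J'$, none at an endpoint.

Let $s_i$ be the zeros of $c_*$ in $\tilde\sigma(J')$, together with the auxiliary point $-1$. Set
$$\Pi=\prod_i(s-s_i),\qquad E=c_*/\Pi,\qquad v=\Pi h,\qquad M_j=\sup_{\xi\in\mathbb R}|\xi|^j|\hat v(\xi)| .$$
The function $E$ has no zeros on $\tilde\sigma(J')$ and depends continuously, in $C^\infty$, on the pair of cells.

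If $w=v/(s-s_i)$, then $|(e^{-is_i\xi}\hat w)'|=|\hat v|$. Integrating from infinity and decomposing $1/\Pi$ into partial fractions, we obtain the Hardy-type inequality
$$\sup_\xi|\xi|^m|\hat h(\xi)|\le\frac Cm M_{m+1}\qquad(m\ge1).\tag{3.11}$$
The factor $1/m$ is what compensates for the zeros of $c_*$.

By (3.10),
$$H_n=\frac1n\sum_{l=0}^{n-1}\int vE\,e^{in(\xi s+2\pi\tilde\ell-2\pi\kappa l/n)}ds+\int_0^T\!\!\int_0^1\!\!\int h\,(\partial_Tb+inb\,\partial_T\psi)\,e^{in(\xi s+\psi)}ds\,d\phi\,dT'.\tag{3.12}$$
In the last integral $b$, $\psi$ and their derivatives are evaluated at $T'$, while $\xi$ stays fixed.

Each $s$-integral here has the form $\int wBe^{in(\xi s+\chi)}ds$. Here $w$ is $v$ or $h$, the amplitude $B$ is $E$, $\partial_Tb$ or $b\,\partial_T\psi$, and $\|B\|_{C^1},\|\chi\|_{C^2}\le C$. Put $\beta=(1+\chi'/\xi)^{-1}$. Integrating by parts $m\le k$ times gives
$$\int wBe^{in(\xi s+\chi)}ds=\Big(\frac{i}{n\xi}\Big)^m\sum_{j=0}^m\int w^{(m-j)}B_{m,j}\,e^{in(\xi s+\chi)}ds,\tag{3.13}$$
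where the coefficients are defined by $(\partial_s\circ\beta)^m(wB)=\sum_jB_{m,j}w^{(m-j)}$. Since $B_{m,0}=\beta^mB$ and $\xi\ge k$, we have $\|B_{m,0}-B\|_{C^1}\le Ck/\xi$.

Our second requirement is that, for all these amplitudes and phases and all $T\le1/\Gamma$,
$$\|B_{m,j}\|_{C^1}\le\Gamma^j\qquad(1\le j\le m\le k).\tag{A.2}$$
Call $\Gamma\ge k$ *admissible* for a pair if (A.1) and (A.2) hold. By compactness, for each $k$ some $\Gamma$ is admissible for all pairs. Put
$$\mathcal R=\sum_{j=1}^k\Gamma^jM_{k-j}+(2\pi\Gamma)^k\|h\|_{C^1}.$$

**Lemma 3.4.** *If $\Gamma$ is admissible, then at every test period $T\le1/\Gamma$,*
$$\Big|\operatorname{Re}\Big(e^{-2\pi i\gamma}\int i^kv^{(k)}Ee^{2\pi i\tilde\ell}e^{i\xi s}ds\Big)\Big|\le C\Big(\frac1k+\frac k\xi\Big)M_k+C\mathcal R .$$

*Proof.* If $w$ is supported in $\tilde\sigma(J)$, then
$$\Big|\int wB\,ds\Big|\le C\sup|\hat w|\;\|B\|_{C^1(\tilde\sigma(J'))}.\tag{3.14}$$
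Indeed, after multiplying $B$ by a cutoff, its Fourier transform has $L^1$ norm at most $C\|B\|_{C^1}$, by Cauchy–Schwarz and Plancherel.

Apply (3.13) with $m=k$, and then (3.14), to the first term of (3.12). This term is at most $Cn^{1-k}\xi^{-k}(M_k+\mathcal R)$. For $n=1$ it equals
$$\xi^{-k}\Big(\int i^kv^{(k)}Ee^{2\pi i\tilde\ell}e^{i\xi s}ds+O\big(kM_k/\xi+\mathcal R\big)\Big).$$

For the second term take $m=k-1$ and use (3.11). The integration in $T'$ supplies one more factor $2\pi/\xi$. This term is therefore at most $Cn^{3-k}\xi^{-k}(M_k/k+\mathcal R)$.

Insert these bounds in Lemma 3.3, using $H_{-n}=\overline{H_n}$, $\sum_{n\ge2}n^{3-k}\le C/k$ and $\gamma_T=\gamma+O(1/\xi)$. ∎

The last lemma shows that there are enough test periods. It does not involve $k$.

**Lemma 3.5.** *There is a constant $L\ge1$, common to all pairs considered, with the following property. Let $w$ be a smooth complex function supported in $\tilde\sigma(J)$, and suppose that $|\hat w|$ attains its maximum at $\xi_0\ge2L$. Then some test period satisfies $|\xi-\xi_0|\le L$ and*
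$$\Big|\operatorname{Re}\Big(e^{-2\pi i\gamma}\int wEe^{2\pi i\tilde\ell}e^{i\xi s}ds\Big)\Big|\ge\frac{|\hat w(\xi_0)|}{L}.$$

*Proof.* Otherwise take counterexamples $w_\nu,\xi_\nu$ for $L=\nu\to\infty$, normalized by $|\hat w_\nu(\xi_\nu)|=1$. Pass to a subsequence along which the cells converge and $w_\nu e^{i\xi_\nu s}$ converges to a distribution $W$. It has compact support in the limiting interval $\tilde\sigma(J)$, and $|\hat W(0)|=1$.

The integrals in the statement, taken at $\xi=\xi_\nu+\zeta$, converge locally uniformly to the Fourier transform $Y(\zeta)$ of $Ee^{2\pi i\tilde\ell}W$. Since $E$ has no zeros, $Y\not\equiv0$. We derive a contradiction in two cases.

*Case 1: the limiting cells have $Q_c<Q$.* For large $\nu$, formulas (3.7) and (3.8) with $k=2$ hold uniformly on all of $[0,\theta]$. Also $F_T^-(u)-u\ge cT$ with a uniform $c>0$, so the test periods are uniformly $O(1/q)$. Put $\hat\delta=\tilde\sigma(\theta)$. Integrating (3.7) from $x_T$ to $\theta$ gives
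$$\hat\delta\,\xi+2\pi\tilde\ell(\theta)=2\pi(j+\gamma)+O(1/\xi),\tag{3.15}$$
with $j=q$ or $j=q-1$ according to the type of edge.

Along a further subsequence, $\hat\delta_\nu\xi_\nu+2\pi\tilde\ell_\nu(\theta)$ converges modulo $2\pi$ to some $c_0$. Let $Y_1(\zeta)=e^{-i(\hat\delta\zeta+c_0)}Y(\zeta)$. By (3.15) and the choice of the counterexamples,
$$\operatorname{Re}Y_1(\zeta)=0\quad\text{whenever}\quad\hat\delta\zeta+c_0\in2\pi\mathbb Z\cup2\pi(\lambda+\mathbb Z).$$
As $0<\lambda<1$, these zeros have density $\hat\delta/\pi$.

The function $Y_1$ is the transform of a distribution with compact support in $(-\hat\delta,0)$. So $\operatorname{Re}Y_1$ extends to an entire function bounded by a polynomial times $e^{\delta_1|\operatorname{Im}\zeta|}$, with $\delta_1<\hat\delta$. By Jensen's formula, such a function cannot have zeros of density $\hat\delta/\pi$ unless it vanishes identically. The functions $Y_1$ and $\overline{Y_1}$ are transforms of distributions with disjoint supports. Hence $Y_1=0$.

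*Case 2: the limiting cells have $Q_c=Q$.* Fix $\zeta_1<\zeta_2$ and put $T_i=2\pi/(\xi_\nu+\zeta_i)$. We claim that $(T_2,T_1]$ contains some $T^R_{1/q}$ when $\nu$ is large.

For the limiting cell, $\tilde\sigma(x)\to\infty$ as $x\to\theta$. Choose $x_*<\theta$ with $\tilde\sigma(x_*)(\zeta_2-\zeta_1)>8\pi$. For the cell $\tilde f_\nu$, let $j_i$ be the first index with $F_{T_i}^{j_i}(0)\ge U(x_*)$. Formulas (3.7) and (3.8), with $k=2$ on an interval slightly larger than $[0,x_*]$, give
$$j_2-j_1\ge\tilde\sigma(x_*)\frac{\zeta_2-\zeta_1}{2\pi}-1-o(1)\ge2 .$$
Thus $F_{T_2}^{j+1}(0)<F_{T_1}^{j}(0)$ for $j=j_1$. By Lemma 3.1 iii), this persists for all $j\ge j_1$.

Let $q>j_1$ be the first index with $F_{T_1}^q(0)\ge\delta$. Then $F_{T_2}^q(0)<\delta$, so $\eta(T_2)<1/q\le\eta(T_1)$. This proves the claim.

It follows that $\operatorname{Re}Y$ has a zero in every interval, and so vanishes identically. As $Y$ is the transform of a distribution with compact support in $(0,\infty)$, we again get $Y=0$. ∎

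*Proof of Proposition 3.3.* We first show that, for $k\ge k_0$ and every admissible $\Gamma$,
$$M_k\le C\Big(\sum_{j=1}^k\Gamma^jM_{k-j}+(2\pi\Gamma)^k\|h\|_{C^1}\Big).\tag{3.16}$$
Assume $h\neq0$. Since $v$ is real, the supremum $M_k$ is attained at some $\xi_0>0$. Let $L_1\ge\max(L,2\pi)$.

If $\xi_0\le2L_1\Gamma$, then $M_k\le2L_1\Gamma M_{k-1}$. Otherwise apply Lemma 3.5 to $w=i^kv^{(k)}$. The resulting test period has $\xi\ge L_1\Gamma$, so Lemma 3.4 gives
$$M_k\le CL\Big(\frac1k+\frac1{L_1}\Big)M_k+CL\,\mathcal R.$$
Taking $k_0$ and $L_1$ large proves (3.16).

Now fix $k$, and a $\Gamma$ admissible for all pairs. We have $M_j\le M_0^{1-j/k}M_k^{j/k}$ and $M_0\le C\|h\|_{C^0}$. So (3.16) and Young's inequality give $M_k\le C(k)\|h\|_{C^1}$. By (3.11) and Fourier inversion,
$$\|h\|_{C^{k-3}}\le C(k)\|h\|_{C^1}.$$
The interpolation inequality $\|h\|_{C^1}\le\varepsilon\|h\|_{C^2}+C_\varepsilon\|h\|_{C^0}$ gives the stated bounds.

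Finally, choose a finite set within distance $1/(2C_1)$ of every point of $J$. If $h$ vanishes on it, then $\|h\|_{C^0}\le\frac12\|h\|_{C^0}$, so $h=0$. ∎

*Proof of Proposition 3.4.* Suppose that $f_\nu\sim_J\tilde f_\nu$ are distinct and that both converge to $f_*$. Take $\mathcal K$ to consist of these cells and $f_*$. By Proposition 3.3, a subsequence of $h_\nu/\|h_\nu\|_{C^0}$ converges in $C^\infty$ to some $h\ne0$ supported in $J$.

We claim that $\Gamma=D_0k$ is admissible for the pair $(f_*,f_*)$, with strict inequalities and with $D_0$ independent of $k$.

The recursion for $\rho_j$ involves one $x$-derivative at each step. Cauchy's estimates on $j$ nested domains give $|\rho_j|\le(Cj)^j$ on a fixed complex neighbourhood of $[0,x_2]$. For $3\le j\le k$ this is at most $(C'k)^{j-2}$. This proves (A.1) for large $D_0$.

It also shows that all amplitudes $B$ and phases $\chi$ are holomorphic and bounded, independently of $k$, on a fixed neighbourhood of $\sigma(J')$. The coefficient $B_{m,j}$ is a sum of $\binom mj$ terms. Each is obtained from $B$ by $j$ differentiations and $m$ multiplications by $\beta=1+O(1/k)$. Cauchy's estimates therefore give
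$$\|B_{m,j}\|_{C^1}\le\binom mj(Cj)^j\le(eCk)^j,$$
which proves (A.2) and the claim.

For fixed $k$, conditions (A.1) and (A.2) involve finitely many derivatives, and the parameters $T,T',\phi,l/n$ range over compact sets. So $D_0k$ is also admissible for $(f_\nu,\tilde f_\nu)$ when $\nu$ is large. Divide (3.16) by $\|h_\nu\|_{C^0}$ and let $\nu\to\infty$. For the limit $v=\Pi h$ we obtain
$$M_k\le C\sum_{j=1}^k(D_0k)^jM_{k-j}+C(2\pi D_0k)^k\qquad(k\ge k_0).$$

Choose $D\ge\max(2C,2\pi D_0)$ so large that $C\sum_{j\ge1}(D_0/D)^j\le\frac12$ and $M_j\le D(Dj)^j$ for $j<k_0$, with $0^0=1$. Induction gives $M_k\le D(Dk)^k$ for all $k$.

Thus $\hat v$ decays exponentially, and $v$ is analytic on $\mathbb R$. Having compact support, it vanishes. This contradicts $h\ne0$.

The property in the statement is open by definition, and polynomials are dense in $\mathcal S$. ∎

## 4 Example

We take the linear cell used in the computations of [GK, §4]:
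$$f(x)=0.2-0.5x,\qquad\theta=1,\qquad Q_c=0.3.$$
Its response is computed there for the doses $Q\approx0.257$ and $Q\approx0.666$.

### 4.1 Amplitude correction

The function that locates the steps in (3.2) is
$$N(A)=\frac{\Delta/2+\ln(1+0.2/A)}{\ln\big((A+0.2)/(A-0.3)\big)}.$$
By Proposition 3.1, at either dose no other $C^1$ cell has the same response for all large $T$, whatever its threshold.

### 4.2 Width correction

The lower dose is realized by $(d,1/A)=(0.2,0.777)$ and $(0.8,3.111)$. Both pairs satisfy $Q<Q_c<A$. By Proposition 3.2 and Remark 3.1, an infinite-dimensional family of smooth nonlinear cells reproduces both response curves exactly, for all $T>0$. These cells accumulate at the linear one in $C^\infty$.

At the higher dose, Proposition 3.4 excludes such an accumulation for every fixed $J$. More generally, Propositions 3.2 and 3.4 give the following characterization of the critical dose.

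**Corollary 4.1.** *Let $f$ be a cell that is analytic on $[0,\theta]$, and let $A>Q_c$. Then $f$ is $C^\infty$-isolated among the smooth cells of its $\sim_J$-class, for every compact interval $J\subset(0,\theta)$, if and only if $Ad\ge Q_c$.*

## 5 Conclusions

The two ways of conserving the dose carry different information about the cell. Under amplitude correction, the steps at low frequencies determine a quotient built from two Stieltjes transforms, and this quotient determines the cell.

Under width correction, the steps are fixed by the border orbits. Below the critical dose, the voltages at which the input switches along these orbits have a closure of measure zero. In the gaps, only two crossing times affect the response. From the critical dose on, border orbits exist at arbitrarily high frequencies, and they sample the Fourier transform of a perturbation densely enough to control it.

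In this last regime we have not proved global uniqueness, and we have not treated perturbations that reach the reset or the threshold. All the results concern exact firing-rates; none asserts stability under measurement error.
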